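# The Rényi Order as a Distribution-Free Coverage Level for Gaussian Process Regression with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the order α of the Rényi objective for Gaussian process ($\mathcal{GP}$) regression is a coverage level. Suppose that $N$ observations are i.i.d. from an arbitrary law, that the hyperparameter family has metric entropy $o(N)$, and that predictions come from conditioning the Gaussian model inside the objective. With high probability, at every stationary point of the objective with $M$ inducing points, the band of $\sqrt t$ predictive standard deviations covers a new response with probability at least $(1-M/N)\min\{\alpha,1-1/t\}-o(1)$. The constant is exact: global maximizers approach it for a linear kernel and laws that depend on $N$. In particular, the marginal likelihood ($\alpha=0$) has worst-case coverage zero for every fixed $t$. Without inducing points, the Rényi penalty is the smallest smooth, nonnegative spectral penalty that guarantees level α with $t=1/(1-\alpha)$ at every stationary noise level. At points stationary in noise and overall scale, the objective also bounds a truncated test log loss, up to an explicit remainder.

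Keywords: Gaussian process, Rényi α-divergence, distribution-free coverage, generalization bound

## 1 Introduction

A Gaussian process reports an error bar with every prediction, which is a main reason for its use in spatial statistics, computer experiments and machine learning. The error bar is computed as if the model were true and its hyperparameters known. In practice the model is wrong, and the hyperparameters are a stationary point of a non-convex objective fitted to the same data.

Yue and Al Kontar [2021] proposed replacing the marginal likelihood by a Rényi lower bound, the α-ELBO:

$$\mathcal L_\alpha=\log\mathcal N\big(Y\mid 0,\ \sigma^2I+(1-\alpha)K+\alpha Q\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}(K-Q)\Big|. \tag{1}$$

Here $K$ is the kernel matrix and $Q$ is its Nyström approximation from $M$ inducing points. Their aim was to avoid critical points that generalize badly. Their theorems control the distance to the exact posterior, which does not say why a looser bound should be preferred. They left generalization bounds for future work.

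This paper identifies what the looser bound buys. Let $\mu(x)$ and $s^2(x)$ be the predictive mean and variance of the Gaussian model in the first term of (1). For i.i.d. data from any law and a hyperparameter family of entropy $o(N)$, with high probability **every stationary point** of $\mathcal L_\alpha$ satisfies

$$\mathbb P\Big(|y-\mu(x)|\le\sqrt t\,s(x)\ \Big|\ \text{training data}\Big)\ \ge\ \Big(1-\frac MN\Big)\min\Big\{\alpha,\,1-\frac1t\Big\}-o(1)$$

for all $t\ge1$. Thus, when $M=o(N)$, the reported variances obey Chebyshev's inequality up to level α. No data are held out, and nothing is assumed about smoothness, moments or noise. Noise-free responses are allowed, as are fits whose effective dimension is proportional to $N$.

There are two converses. The constant cannot be improved uniformly over laws, even at global maximizers, so the marginal likelihood guarantees no positive coverage. Moreover, when $M=0$ and only the noise level is required to be stationary, no smaller spectral penalty gives the same guarantee. The determinant in (1) can therefore be derived from a coverage requirement, without reference to a divergence.

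### 1.1 Organization

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 explains the mechanism. Sec. 5 states the theorems and their consequences, and Sec. 6 concludes. The longer proofs are in the appendix.

## 2 Related Work

Four lines of work are closest to ours. **First**, the α-ELBO applies the Rényi bound of Li and Turner [2016] to the variational family of Titsias [2009]. Power expectation propagation (PEP) is its diagonal analogue [Bui et al., 2017]. Burt et al. [2019] bound the distance of the variational approximation to the exact posterior. Bauer et al. [2016] observe that sparse objectives bias the learned noise. Nieman and Szabó [2025] prove adaptive contraction for ELBO maximizers under Gaussian noise of known variance.

**Second**, the reliability of fitted $\mathcal{GP}$ uncertainty has been studied under conditions on the truth or the design [Bachoc, 2013, Szabó et al., 2015, Karvonen et al., 2020, Karvonen and Oates, 2026]. Much of this work concerns the latent function. Our target is a new response, which allows the law to be arbitrary.

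**Third**, PAC-Bayes bounds for $\mathcal{GP}$s are distribution-free [Reeb et al., 2018], but their complexity term does not vanish when the effective dimension is proportional to $N$. Online bounds [Kakade et al., 2005] control the loss accumulated over all sample sizes and not that of the final predictor.

**Lastly**, split conformal prediction gives coverage conditional on the training data by holding data out [Vovk, 2012]. Without splitting, the jackknife can fail [Barber et al., 2021], and so can conditional coverage of full conformal prediction and the jackknife+ [Bian and Barber, 2023]. Positive results assume algorithmic stability [Liang and Barber, 2023, Amann et al., 2023]. Related analyses of cross-validation impose concentration or regularity conditions [Avelin and Viitasaari, 2022, Misiakiewicz and Saeed, 2024]. We assume none of these, and we analyze the $\mathcal{GP}$'s own intervals without recalibration.

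Several ingredients are borrowed. At $\alpha=0$, our stationarity equation is the noise update of MacKay [1992]. The leave-one-out formulas are classical [Dubrule, 1983]. Discounting by leverage appears in Forster and Warmuth [2002], and Lemma 2 is in the spirit of the deletion method of Janson and Ruciński [2004]. Our counterexamples use the "easy points" of Grünwald and van Ommen [2017]. The role of α resembles that of ν in ν-support vector regression [Schölkopf et al., 2000].

## 3 Notation and Brief Review

The data $Z_i=(x_i,y_i)$, $i=1,\dots,N$, are i.i.d. from a law on $\mathcal X\times\mathbb R$, with $N\ge10$. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation over a new pair $(x,y)$ from this law, with the training data held fixed. All kernels have measurable feature maps into separable Hilbert spaces.

A *model* is $\theta=(k,q,\sigma,\alpha)$ with $\sigma>0$ and $\alpha\in[0,1]$. Both $q$ and $k-q$ are positive semidefinite kernels, and Gram matrices of $q$ have rank at most $M\le N$. The Nyström kernel, with or without jitter, is the main example. Put

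$$\beta=1-\alpha,\qquad k_\alpha=\beta k+\alpha q,\qquad \Xi=\sigma^2I+\beta K+\alpha Q,\qquad \Sigma=\Xi/\sigma^2 .$$

At $\alpha=0$, (1) is the marginal likelihood. At $\alpha=1$ its last term is read as $-\mathrm{Tr}(K-Q)/(2\sigma^2)$, which gives the variational bound.

### 3.1 Prediction

Conditioning the Gaussian model in (1) gives

$$\mu(x)=k_\alpha(x,X)\Xi^{-1}Y,\qquad s^2(x)=\sigma^2+k_\alpha(x,x)-k_\alpha(x,X)\Xi^{-1}k_\alpha(X,x). \tag{2}$$

Let $z=(y-\mu(x))/s(x)$ and $\mathrm{Cover}(t)=\mathbb P_*(z^2\le t)$.

Yue and Al Kontar predict with the cross-covariance $q(x,X)$ and the prior variance $k(x,x)$ instead. The two predictors require the same linear solves and agree when $q=k$. In general the distinction matters. Appendix E shows that their predictor can have vanishing coverage for every fixed $\alpha<1$ and fixed $M$.

### 3.2 Size of the Model Family

Training searches a deterministic family $\Theta$ of models, in which α may also vary. A finite set $\Theta_0$ of models is a *net* if every $\theta\in\Theta$ has some $\theta'\in\Theta_0$ with

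$$|\log(\sigma/\sigma')|\le1/N,\qquad \|\Sigma'^{-1}\Sigma-I\|_{\mathrm{op}}\le1/N \tag{3}$$

on every list of at most $N+1$ inputs. We call $H=\log|\Theta_0|$ the entropy. Three cases are useful.

* A finite family is its own net. This includes parameters stored with finite precision.
* Fix any $k_0,q_0,\alpha$, and let $(k,q)=\tau(k_0,q_0)$ with $\tau,\sigma\in[N^{-A},N^A]$. A logarithmic grid gives $H=O(\log N)$, uniformly in $k_0$ and $q_0$.
* Suppose $d_\theta$ parameters range over a box of polynomial size, and $\log\sigma$ and $k_\alpha/\sigma^2$ (in supremum norm) are Lipschitz in them with polynomial constants. Since $\Sigma'\succeq I$, a grid gives $H=O(d_\theta\log N)$. This allows learned lengthscales and inducing inputs for the usual kernels on a bounded domain, with jitter at least an inverse power of $N$.

Given $\delta\in(0,1)$, set

$$L=H+\log(N/\delta),\qquad \epsilon_N=c_0(L/N)^{1/4},$$

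where $c_0$ is a sufficiently large absolute constant.

## 4 Why $\mathcal L_\alpha$ Covers

The guarantee comes from a single derivative,

$$\Gamma(\theta)=\frac{\sigma}{N}\,\frac{\partial\mathcal L_\alpha}{\partial\sigma}.$$

It vanishes at stationary points, and it is nonpositive at a local maximum where σ rests on a lower limit.

Let $P=\Sigma^{-1}$ and $p_i=P_{ii}\in(0,1]$. The standardized leave-one-out residual is $z_i=(\Xi^{-1}Y)_i/\sqrt{(\Xi^{-1})_{ii}}$.

**Claim 1.** *For every data set, every model and every $t\ge1$ with $t\beta\le1$,*

$$\frac1N\sum_{i=1}^Np_i\Big(1-\frac{z_i^2}{t}\Big)\ \ge\ \Big(1-\frac1t\Big)\Big(1-\frac MN\Big)-\frac{\Gamma(\theta)}t .$$

*Proof.* Put $R=K-Q$, so that $\Xi=\sigma^2I+\beta R+Q$. Differentiating (1) gives

$$N\Gamma=\sum_ip_iz_i^2-\mathrm{Tr}\,P+\alpha\,\mathrm{Tr}\big[R(\sigma^2I+\beta R)^{-1}\big].$$

Let $\tilde P=\sigma^2(\sigma^2I+\beta R)^{-1}$. The matrix $\tilde P-P$ lies between $0$ and $I$ and has rank at most $M$, so $\mathrm{Tr}\,\tilde P\le\mathrm{Tr}\,P+M$. Since $\alpha\ge(t-1)\beta$, the last term of the display is at least

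$$(t-1)(N-\mathrm{Tr}\,\tilde P)\ge(t-1)(N-M-\mathrm{Tr}\,P).$$

Rearranging proves the claim. □

Each summand is at most one, and it is positive only if point $i$ lies in its leave-one-out interval. So stationarity forces many training points to be covered. At $\alpha=0$ only $t=1$ is allowed, and no coverage follows.

It remains to pass from training points to new points. The predictor may be very unstable, and the hyperparameters have seen all the data. We handle this by deleting only points that are currently covered. Each such deletion changes the ridge objective by a bounded amount, whatever the kernel. The resulting tail bound is exponential in $N$, so it survives a union bound over a net of entropy $o(N)$.

## 5 Theoretical Properties

### 5.1 A Data-dependent Coverage Bound

**Theorem 1.** *Let the data be i.i.d. from any law, and let $\Theta$ have a net of entropy $H$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $t\in[1,N]$ with $t(1-\alpha)\le1$,*

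$$\mathbb E_*\Big[\frac{\sigma^2}{s^2(x)}\Big(1-\frac{z^2}t\Big)_+\Big]\ \ge\ \Big(1-\frac1t\Big)\Big(1-\frac MN\Big)-\frac{\Gamma(\theta)}t-\epsilon_N. \tag{4}$$

*On the same event, every $\theta\in\Theta$ with $\Gamma(\theta)\le0$ satisfies, for all $t\ge1$,*

$$\mathrm{Cover}(t)\ \ge\ \Big(1-\frac MN\Big)\min\Big\{\alpha,1-\frac1t\Big\}-\epsilon_N. \tag{5}$$

The proof is in Appendices A and B. Inequality (4) holds whichever optimizer produced θ, and the effect of stopping early or using minibatches is measured by the computable number $\Gamma(\theta)$.

For $M=0$ the theorem has a simple reading. The band $\mu\pm s/\sqrt{1-\alpha}$ is the one-standard-deviation band of the $\mathcal{GP}$ with kernel $k$ and tempered noise variance $\sigma^2/(1-\alpha)$. At a stationary point it covers with probability at least $\alpha-\epsilon_N$.

### 5.2 Sharpness

**Theorem 2.** *Fix $\alpha\in[0,1]$, $t\ge1$ and $\eta_0>0$, and let $M/N\to\omega\in[0,1)$. There are a constant $A$ and a sequence of laws on Euclidean spaces, with linear kernel $k=\tau x^\top x'$ and $M$ fixed inducing inputs, for which the following holds with probability tending to one. Every maximizer of $\mathcal L_\alpha$ over $\tau,\sigma\in[N^{-A},N^A]$ is also a maximizer over all $\tau,\sigma>0$, and it satisfies*

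$$\mathrm{Cover}(t)\le(1-\omega)\min\{\alpha,1-1/t\}+\eta_0 .$$

The proof is in Appendix C. These families have $H=O(\log N)$, so Theorems 1 and 2 determine the asymptotic worst-case coverage.

| Objective | Worst-case coverage of $\mu\pm\sqrt t\,s$ |
|---|---|
| Marginal likelihood, $\alpha=0$ | $0$ |
| Rényi, $0<\alpha<1$ | $(1-\omega)\min\{\alpha,1-1/t\}$ |
| Variational bound, $\alpha=1$ | $(1-\omega)(1-1/t)$ |

We next ask whether a milder penalty would suffice. Take $M=0$. For a continuously differentiable $\psi:[0,\infty)\to[0,\infty)$, applied to eigenvalues, define

$$\mathcal L^\psi(\sigma)=\log\mathcal N(Y\mid0,\sigma^2I+K)-\tfrac12\mathrm{Tr}\,\psi(K/\sigma^2),$$

and predict with the ordinary $\mathcal{GP}$ with kernel $k$. Call ψ *α-valid* if, for every $\eta>0$, the probability that some critical point $\sigma\in[1/N,N]$ has $\mathrm{Cover}(1/(1-\alpha))<\alpha-\eta$ tends to zero, uniformly over kernels and laws.

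**Theorem 3.** *Let $0<\alpha<1$. The penalty ψ is α-valid if and only if*

$$\psi'(u)\ge\frac{\alpha}{1-\alpha}\cdot\frac1{1+u}\qquad\text{for all }u>0 .$$

The proof is in Appendix D. The smallest α-valid penalty is therefore $\frac{\alpha}{1-\alpha}\log(1+u)$. With this choice, $\mathcal L^\psi$ is exactly the α-ELBO for the kernel $k/(1-\alpha)$.

### 5.3 Consequences

#### 5.3.1 Test Error and Width

Suppose $\Gamma\le0$, and let $t$ be as in (4). Then

$$\mathbb E_*\min\{z^2,t\}\le1+(t-1)\frac MN+t\epsilon_N, \tag{6}$$

$$\mathbb E_*\min\Big\{\frac{(y-\mu(x))^2}{\sigma^2},\frac t2\Big\}\le1+(t-1)\frac MN+t\epsilon_N. \tag{7}$$

To see this, put $p=\sigma^2/s^2(x)$ and $u=(y-\mu(x))^2/\sigma^2$, so that $z^2=pu$. By (4), the common right side bounds the mean of

$$t-p(t-z^2)_+=\min\{t,\ t(1-p)+p^2u\}.$$

This quantity is at least $\min\{z^2,t\}$ because $p\le1$. It is at least $\min\{u,t/2\}$ because $2(1-p)+p^2\ge1$.

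By (7), the learned noise variance bounds a truncated test error. The statement has content only for $t>2$, which requires $\alpha>1/2$. Likewise, for $M=o(N)$, some fixed $t$ has worst-case coverage above one half exactly when $\alpha>1/2$.

Coverage would be of little use if it came from very wide intervals. The value of the objective controls their width. Put $B=(N/L)^{1/4}$ and $\bar s^2=\min\{s^2,e^B\sigma^2\}$. The cap is inactive if $k(x,x)\le(e^B-1)\sigma^2$.

**Theorem 4.** *The event in Theorem 1 can be chosen so that the following also holds. Let $\hat\theta\in\Theta$ satisfy $\Gamma(\hat\theta)\le0$ and $Y^\top\Xi^{-1}Y\ge N$. For $t$ as in (4), its predictions satisfy*

$$\mathbb E_*\Big[\tfrac12\log(2\pi\bar s^2(x))+\tfrac12\min\{z^2,t\}\Big]\le-\frac{\mathcal L_\alpha(\hat\theta)}N+\frac{(t-1)M}{2N}+t\epsilon_N. \tag{8}$$

*Suppose further that $\alpha<1$ is fixed and $\hat\theta$ maximizes $\mathcal L_\alpha$ over $\Theta$. Then, for every comparison model $(k,q,\sigma,\alpha)\in\Theta$ and every $f$ in the reproducing kernel Hilbert space of $k$, the variances of $\hat\theta$ satisfy*

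$$\mathbb E_*\log\bar s^2(x)\le\log\sigma^2+\frac{\sum_i(y_i-f(x_i))^2}{N\sigma^2}-1+\frac{\|f\|_k^2+\log|I+K/\sigma^2|}{(1-\alpha)N}+\epsilon_N. \tag{9}$$

The proof is in Appendix B. Stationarity in the common scale of $(k,q,\sigma^2)$ is the equation $Y^\top\Xi^{-1}Y=N$. So (8) applies at every stationary point when both amplitude and noise are learned.

For an interpretation of (9), fix the law, a kernel with $\mathbb E\,k(x,x)<\infty$, and $f$ with risk $v_f=\mathbb E(y-f(x))^2\in(0,\infty)$. Suppose $\Theta$ contains this kernel with $\sigma^2=v_f$, and $L=o(N)$. Jensen's inequality gives $\mathbb E\log|I+K/v_f|\le\sum_j\log(1+N\lambda_j/v_f)=o(N)$, where the $\lambda_j$ are the eigenvalues of the kernel operator. The right side of (9) then tends to $\log v_f$ in probability, even if $M=0$.

Interior values of α thus combine two properties. They guarantee coverage, which $\alpha=0$ does not. They also compete with the whole function space, whereas at $\alpha=1$ the mean lies in the span of $M$ inducing features.

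#### 5.3.2 Variational Inference and PEP

At $\alpha=1$, the predictor of Titsias [2009] has mean μ and variance at least $s^2$. It therefore satisfies (5) and (6).

The PEP objective with power $1-\alpha$ is (1) with $K$ replaced by $Q+\mathrm{diag}(K-Q)$ [Bui et al., 2017].

**Corollary 5.** *Define Γ and the net using the PEP objective and its covariance matrix. Then (5) and (6) hold, with probability at least $1-\delta$, for the standard PEP predictor at all models with $\Gamma\le0$.*

## 6 Conclusion

For i.i.d. data, $M=o(N)$ and families of entropy $o(N)$, the Rényi order is the largest coverage that any fixed multiple of the error bars (2) can guarantee at stationary points. The noise derivative of the objective controls coverage, and the value of the objective controls width.

The results have limits. Coverage is averaged over the new input and concerns the response, not the latent function. The widths are those of Chebyshev's inequality, as Theorem 2 shows they must be. The remainder $\epsilon_N$ has a large constant, and we do not claim that its exponent is optimal. The examples in Theorem 2 vary with $N$ and do not describe typical behavior of the marginal likelihood. Finally, the results do not establish the gains in mean squared error that Yue and Al Kontar observed near $\alpha=1/2$.

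# Appendix

## A A Leave-One-Out Bound for a Fixed Kernel

### A.1 Setup

Fix a kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ and take unit noise variance. Samples are identified with their index sets, and $D=\{1,\dots,N\}$. For a sample $C$ define

$$P^C=\big(I+[\kappa(x_i,x_j)]_{i,j\in C}\big)^{-1},\quad r^C=P^Cy_C,\quad F(C)=y_C^\top P^Cy_C,\quad T(C)=\mathrm{Tr}\,P^C.$$

Let $w_C=\sum_{i\in C}r_i^C\phi(x_i)$ and $A_C=I+\sum_{i\in C}\phi(x_i)\otimes\phi(x_i)$. The predictive mean and precision are

$$f_C(x)=\langle w_C,\phi(x)\rangle,\qquad p_C(x)=\big(1+\langle\phi(x),A_C^{-1}\phi(x)\rangle\big)^{-1}.$$

Vectors and matrices are padded with zeros when samples are compared.

**Lemma 1.** *Let $C\subseteq C'$ and $i\in C$.*

1. *$p_{C-i}(x_i)=P^C_{ii}$, $\;y_i-f_{C-i}(x_i)=r_i^C/P^C_{ii}$, and $F(C)-F(C-i)=(r_i^C)^2/P^C_{ii}$.*
2. *$p_C\le p_{C'}$, $\;P^{C'}\succeq P^C$, and $T(C')-T(C)\le|C'\setminus C|$.*
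3. *$\|r^{C'}-r^C\|^2+\|w_{C'}-w_C\|^2=F(C')-F(C)$. Hence $v=w_{C'}-w_C$ satisfies $\langle v,A_Cv\rangle\le F(C')-F(C)$.*

*Proof.* Part 1 is block inversion. Block inversion also shows that $P^{C'}-P^C$ is positive semidefinite with rank at most $|C'\setminus C|$, and this matrix is at most $I$. Together with $A_C\preceq A_{C'}$, this gives part 2.

For part 3, the left side is the quadratic form of $(P^{C'})^{-1}$ at $r^{C'}-r^C$. It expands to $F(C')-2F(C)+F(C)$. For $j\in C$ we have $y_j-f_C(x_j)=r_j^C$, and likewise for $C'$. So $\langle v,\phi(x_j)\rangle=r_j^C-r_j^{C'}$, which gives the last inequality. □

Define the *gain*, its test mean and its leave-one-out mean by

$$G_C(x,y)=\big(p_C(x)-p_C(x)^2(y-f_C(x))^2\big)_+,\quad \bar G(C)=\mathbb E_*G_C,\quad \hat G(C)=\frac1{|C|}\sum_{i\in C}G_{C-i}(Z_i).$$

By Lemma 1, $G_{C-i}(Z_i)=(P^C_{ii}-(r_i^C)^2)_+$. In particular, deleting a point with positive gain lowers $F$ by less than one.

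Differentiation gives two facts for $0<p\le1$.

* **(L1)** $(p-r^2)_+$ is 1-Lipschitz in $p$ and 2-Lipschitz in $r$.
* **(L2)** $(p-p^2e^2)_+$ is 1-Lipschitz in $p$. Replacing $e$ by $e'$ changes it by at most $2\min\{1,\sqrt p\,|e-e'|\}$.

### A.2 Two Probabilistic Lemmas

The first lemma holds for any measurable rule $G_C(x,y)\in[0,1]$ that ignores the order of $C$. Fix $1\le m<N$. Call $C\subseteq D$ *reachable* if it results from at most $m$ successive deletions, each of a point with positive leave-one-out gain in the current sample.

**Lemma 2.** *For $0<\gamma\le1$, with the minimum and maximum taken over reachable sets,*

$$\mathbb P\Big(\min_C\hat G(C)\ge\max_C\bar G(C)+\gamma\Big)\le e^{-m\gamma}.$$

*Proof.* Let $D_j=\{1,\dots,j\}$ and $0<\eta<\gamma$, and put

$$\Pi=\prod_{j=N-m+1}^N\frac{G_{D_{j-1}}(Z_j)}{\bar G(D_{j-1})+\eta}.$$

Each factor has conditional mean at most one given the earlier observations, so $\mathbb E\Pi\le1$. By exchangeability, the average $\bar\Pi$ of Π over all orderings of the data also has mean at most one.

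Suppose the event occurs, and let $b=\max_C\bar G(C)$. Generate a uniform ordering backwards, starting from the last point. While the numerators drawn so far are positive, the remaining sample is reachable. The next numerator then has conditional mean $\hat G\ge b+\gamma$. So the product of the numerators has mean at least $(b+\gamma)^m$.

Whenever this product is positive, every denominator is at most $b+\eta$. Since $b+\gamma\le1$,

$$\bar\Pi\ge\Big(\frac{b+\gamma}{b+\eta}\Big)^m\ge(1-\gamma+\eta)^{-m}.$$

Apply Markov's inequality and let $\eta\to0$. □

The second lemma uses the inequality of Bousquet [2002]. Let $V$ be the supremum of $\sum_{j\le n}h(X_j)$ over a countable class of centered functions with $|h|\le1$ and variance at most $a$, where the $X_j$ are i.i.d. Then, with probability at least $1-e^{-x}$,

$$V\le\mathbb EV+\sqrt{2x(na+2\mathbb EV)}+x/3 .$$

**Lemma 3.** *Let $g,g_1,\dots,g_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\epsilon>0$. With probability at least $1-e^{-n\epsilon}$, every $u$ with $\|u\|^2+\sum_j\langle u,g_j\rangle^2\le\epsilon^2n$ satisfies $\mathbb E_g\min\{1,|\langle u,g\rangle|\}\le9\epsilon$.*

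*Proof.* Put $h_u=\min\{1,|\langle u,\cdot\rangle|\}$. Symmetrization and contraction [Boucheron et al., 2013, Ch. 11], with independent random signs $\xi_j$, give

$$\mathbb E\sup_{\|u\|\le\epsilon\sqrt n}\sum_j\big(\mathbb Eh_u-h_u(g_j)\big)\le2\epsilon\sqrt n\ \mathbb E\Big\|\sum_j\xi_jg_j\Big\|\le2\epsilon n .$$

This supremum is nonnegative, since $u=0$ is allowed.

Let $a=9\epsilon$, and let $\mathcal U$ consist of those $u$ in the ball with $\mathbb Eh_u\ge a$. We may assume it is nonempty. Put

$$V=\sup_{u\in\mathcal U}\sum_j\Big(a-\frac{a\,h_u(g_j)}{\mathbb Eh_u}\Big).$$

By separability and continuity, a countable subset of $\mathcal U$ gives the same supremum. The summands are centered, bounded by one, and have variance at most $a$. Also $\mathbb EV\le2\epsilon n$, because $a/\mathbb Eh_u\le1$.

Bousquet's inequality with $x=\epsilon n$ gives $V\le(2+\sqrt{26}+\frac13)\epsilon n<8\epsilon n$. Any $u$ as in the statement has $\sum_jh_u(g_j)\le\epsilon n$ by Cauchy–Schwarz. If it belonged to $\mathcal U$, we would have $V\ge8\epsilon n$. □

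### A.3 The Tail Bound

**Proposition 1.** *For every kernel, every law and every $\epsilon>0$, the gain of Sec. A.1 satisfies*

$$\mathbb P\big(\hat G(D)>\bar G(D)+34\epsilon\big)\le5e^{-N\epsilon^4/2}.$$

*Proof.* We may assume $\epsilon\le1/34$ and $N\epsilon^4\ge1$, since otherwise the bound is trivial. Put $n=\lfloor\epsilon N\rfloor$ and $m=\lfloor\epsilon^2n\rfloor$. Then $n\ge0.9\epsilon N$ and $m\ge0.9\epsilon^3N$. Every reachable $C$ has $F(D)-F(C)\le m$.

*Step 1: the leave-one-out mean hardly decreases.* Let $C$ be reachable. The deleted points contribute at most $m$ to $N\hat G(D)$. On the other points, Lemma 1 bounds the total change of the $P_{jj}$ by $m$, and the total absolute change of the $r_j$ by $\sqrt{Nm}$. By (L1) and $|C|\le N$,

$$\hat G(C)\ge\hat G(D)-2m/N-2\sqrt{m/N}\ge\hat G(D)-\epsilon. \tag{10}$$

*Step 2: the test precision hardly changes.* Draw a further sample $D'$ of size $n$. The inequalities of Hoeffding [1963], for independent sampling and for sampling without replacement, give

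$$\mathbb E_*p_D\le\frac1n\sum_{j\in D'}p_D(x_j)+\epsilon\le\frac1n\sum_{j\in D'}P^{D\cup D'}_{jj}+\epsilon\le\frac{T(D\cup D')}{N+n}+2\epsilon\le\frac{T(D)}N+3\epsilon$$

outside an event of probability $2e^{-2n\epsilon^2}$. The third inequality uses exchangeability of the diagonal entries. The second and fourth use Lemma 1.

Now fix an index set $C\subseteq D$ with $|D\setminus C|\le m$. Let $C_2$ be its last $n$ indices and $C_1=C\setminus C_2$. Apply Lemma 2 to the sample $C_1$, with the rule $p_C(x)$, with $\gamma=\epsilon$, and with $\lfloor\epsilon|C_1|\rfloor\ge0.9\epsilon N$ deletions. By Lemma 1, every resulting subset has leave-one-out mean at least $T(C_1)/|C_1|-\epsilon$ and test mean at most $\mathbb E_*p_{C_1}$. So, outside probability $e^{-0.9\epsilon^2N}$,

$$\mathbb E_*p_{C_1}\ge\frac{T(C_1)}{|C_1|}-2\epsilon\ge\frac{T(D)-m-n}N-2\epsilon\ge\frac{T(D)}N-4\epsilon.$$

The two displays give $\mathbb E_*(p_D-p_{C_1})\le7\epsilon$.

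*Step 3: the test mean of the gain hardly increases.* Condition on the data in $C_1$, and put $g(x)=\sqrt{p_{C_1}(x)}\,A_{C_1}^{-1/2}\phi(x)$. Then $\|g(x)\|^2=1-p_{C_1}(x)\le1$. Lemma 3 applies to the points of $C_2$, with failure probability at most $e^{-0.9\epsilon^2N}$.

There are at most $(eN/m)^m\le e^{0.35\epsilon^2N}$ index sets $C$. Hence the conclusions of Step 2 and Lemma 3 hold for all of them, outside an event of probability at most $2e^{-1.8\epsilon^3N}+2e^{-0.55\epsilon^2N}$.

Work outside this event, and let $C$ be reachable. Take $u=A_{C_1}^{1/2}(w_D-w_C)$, so that $\langle u,g(x)\rangle=\sqrt{p_{C_1}(x)}\,(f_D-f_C)(x)$. By Lemma 1,

$$\|u\|^2+\sum_{j\in C_2}\langle u,g(x_j)\rangle^2\le\langle w_D-w_C,A_C(w_D-w_C)\rangle\le m\le\epsilon^2n.$$

Since $p_{C_1}\le p_C\le p_D$, fact (L2) gives

$$G_C-G_D\le2(p_D-p_{C_1})+2\min\{1,|\langle u,g\rangle|\}.$$

Taking test means,

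$$\bar G(C)\le\bar G(D)+14\epsilon+18\epsilon. \tag{11}$$

*Step 4: conclusion.* If $\hat G(D)>\bar G(D)+34\epsilon$, then (10) and (11) imply the event of Lemma 2 with $\gamma=\epsilon$. That event has probability at most $e^{-0.9\epsilon^4N}$. Adding the failure probabilities completes the proof. □

## B Coverage and Generalization

### B.1 Proof of Theorem 1

For a pair $(\theta,t)$, use Appendix A with kernel $\kappa=k_\alpha/\sigma^2$ and responses $y/(\sigma\sqrt t)$. Then $\bar G(D)$ is the left side of (4), and

$$\hat G(D)\ge\frac{\mathrm{Tr}\,P-\|r\|^2}N=\frac1N\sum_ip_i\Big(1-\frac{z_i^2}t\Big).$$

If $\|r\|^2>N$, Claim 1 shows that the right side of (4) is negative. It therefore suffices to prove $\bar G(D)\ge\hat G(D)-\epsilon_N$ when $\|r\|^2\le N$.

Apply Proposition 1 to all $\theta'\in\Theta_0$ and all $t'\in[1,N]$ of the form $e^{j/N}$ with $j$ an integer. There are at most $e^HN^2$ such pairs. With probability at least $1-\delta/2$, all of them satisfy

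$$\bar G'(D)\ge\hat G'(D)-34(6L/N)^{1/4}.$$

Given $(\theta,t)$, choose $\theta'$ as in (3) and $t'$ with $|\log(t/t')|\le1/N$. On any sample of size at most $N+1$, write $\Delta=P'\Sigma-I$. Then

$$P'=(I+\Delta)P,\qquad r'=\gamma(I+\Delta)r,$$

where $\gamma=\sigma\sqrt t/(\sigma'\sqrt{t'})$ has $|\log\gamma|\le2/N$. Since $N\ge10$,

$$\|P'-P\|_{\mathrm{op}}\le1/N,\qquad\|r'-r\|\le4\|r\|/N,\qquad\tfrac12\|r\|\le\|r'\|\le1.4\|r\|. \tag{12}$$

On the training sample, (L1) and (12) give $|\hat G'(D)-\hat G(D)|\le9/N$.

Next take a test pair with $G'_D(x,y)>0$ and add it to $D$. By Lemma 1, this moves $r'$ by at most one in norm. On the enlarged sample we therefore have $\|r'\|\le2\sqrt N$, and so $\|r\|\le4\sqrt N$. The test gain is the leave-one-out gain of the added point, so (L1) and (12) give

$$G'_D(x,y)-G_D(x,y)\le33/\sqrt N.$$

This also holds when $G'_D(x,y)=0$. Combining the three comparisons proves (4).

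The left side of (4) is at most $\mathrm{Cover}(t)$, which increases with $t$. Applying (4) at $\min\{t,N,1/\beta\}$ proves (5), with an additional error of at most $1/N$ that is absorbed into $c_0$. □

### B.2 Proof of Theorem 4

Fix a model in the net, and let $\ell_C(x)=\min\{\log(1/p_C(x)),B\}\in[0,B]$. The chain rule for determinants gives

$$\log|\Sigma|=\sum_{j=1}^N\log\frac1{p_{D_{j-1}}(x_j)}\ge\sum_{j=1}^N\ell_{D_{j-1}}(x_j).$$

By the Azuma–Hoeffding inequality, with probability at least $1-e^{-L}$ the last sum is at least $\sum_j\mathbb E_*\ell_{D_{j-1}}-B\sqrt{NL/2}$. By Lemma 1, $\ell_{D_{j-1}}\ge\ell_D$. A union bound over the net costs $e^{H-L}\le\delta/2$.

Condition (3) implies $(1-1/N)\Sigma'\preceq\Sigma\preceq(1+1/N)\Sigma'$. Passing from $\theta'$ to θ thus changes each of $\ell_D$ and $N^{-1}\log|\Sigma|$ by at most $2/N$. So, for all $\theta\in\Theta$,

$$\mathbb E_*\log\bar s^2(x)\le N^{-1}\log|\Xi|+\epsilon_N .$$

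The penalty in (1) is nonnegative. When $Y^\top\Xi^{-1}Y\ge N$, it follows that

$$\mathbb E_*\log(2\pi\bar s^2(x))+1\le-2\mathcal L_\alpha/N+\epsilon_N. \tag{13}$$

Adding (6) proves (8).

For a comparison model, $\sigma^2I+\beta K\preceq\Xi\preceq\sigma^2I+K$ and $\beta(K-Q)\preceq K$. The ridge identity

$$Y^\top(\sigma^2I+\beta K)^{-1}Y=\min_f\Big\{\sigma^{-2}\sum_i(y_i-f(x_i))^2+\|f\|_k^2/\beta\Big\},$$

together with $1+\alpha/\beta=1/\beta$, gives

$$-2\mathcal L_\alpha\le N\log(2\pi\sigma^2)+\frac{\sum_i(y_i-f(x_i))^2}{\sigma^2}+\frac{\|f\|_k^2+\log|I+K/\sigma^2|}\beta .$$

The maximizer has no larger value of $-2\mathcal L_\alpha$, so (13) proves (9). □

### B.3 Proof of Corollary 5

Let $e(x)=k(x,x)-q(x,x)$. Attach to each observation an independent label, uniform on $\{1,\dots,J\}$, and consider the kernel

$$q(x,x')+\beta\sqrt{e(x)e(x')}\ \mathbf 1\{\text{the labels agree}\}.$$

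With distinct labels, this kernel and the noise give the PEP covariance matrix. The training labels are distinct with probability at least $1-N^2/J$, and a test label is new with probability at least $1-N/J$. Letting $J\to\infty$ extends Proposition 1 to the PEP matrices.

Claim 1 and the comparison (12) involve only finite matrices, so the proof of Theorem 1 applies. The resulting mean is the PEP mean $q(x,X)\Xi^{-1}Y$. The PEP variance exceeds the resulting $s^2(x)$ by $\alpha e(x)\ge0$, which preserves (5) and (6). □

## C Proof of Theorem 2

### C.1 Construction

Fix a small $\eta>0$. Constants below may depend on $\alpha,\omega,t,\eta$. Define a dimension $d$ and a probability $a$ as follows.

* *Case I:* $\alpha\le1-1/t$. Take $d=M+\lfloor\beta(N-M)\rfloor$, $a=1$ and $\rho=\alpha/\beta$.
* *Case II:* $\alpha>1-1/t$. Take $d=M$, $a=(1-\eta)/t$ and $\rho=0$.

Let $d_0=\lim d/N$. It equals $1-\alpha(1-\omega)$ in Case I and ω in Case II. Put $b=(1-\eta)d_0$.

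With probability $b$ a point is *hard*. Then $y=1$ and

$$x=(\xi_1,\dots,\xi_M,\ \xi_{M+1}/\sqrt\beta,\dots,\xi_d/\sqrt\beta),\qquad\xi\sim\mathcal N(0,I_d/d).$$

Otherwise the point is *easy*. Then $x=0$, and $y$ equals $1/N$ with probability $a$ and $0$ otherwise.

The inducing inputs are the first $M$ coordinate vectors. Hence $q=\tau\sum_{j\le M}x_jx'_j$ and $k_\alpha=\tau\xi^\top\xi'$.

If $d_0=0$, we are in Case II and every point is easy. The objective does not depend on τ, and it is maximized at $\sigma^2=(a+o(1))N^{-2}$. Then $t\sigma^2<N^{-2}$ and $\mathrm{Cover}(t)=1-a$, which suffices. Assume from now on that $d_0>0$.

Let $n$ be the number of hard training points, $\Psi$ the $n\times d$ matrix of their vectors ξ, and $W=\Psi\Psi^\top$. Let $W_2\preceq W$ be the Gram matrix of the last $d-M$ coordinates. Let $S$ be the sum of the squared easy responses.

With probability tending to one, $n/d=1-\eta+o(1)$ and $S=(a+o(1))(N-n)N^{-2}$. Also $c_1I\preceq W\preceq c_2I$ for positive constants $c_1,c_2$. Indeed, the singular values of an $n\times d$ standard Gaussian matrix with $n\le d$ lie in $\sqrt d\pm(\sqrt n+u)$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek, 2001]. We work on this event.

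### C.2 Locating the Maximizers

Put $\lambda=\sigma^2/\tau$. For fixed λ, the optimal $\sigma^2$ is

$$v(\lambda)=\frac{S+\lambda\mathbf 1^\top(\lambda I+W)^{-1}\mathbf 1}N\asymp N^{-2}+\min\{\lambda,1\}.$$

It remains to minimize

$$\Phi(\lambda)=\log v(\lambda)+\frac{\log|I+W/\lambda|+\rho\log|I+W_2/\lambda|}N .$$

The ratio $(n+\rho(d-M))/N$ tends to $1-\eta d_0$ in Case I and to $b$ in Case II. It is thus at most a constant $\vartheta<1$. Since $W_2$ has rank at most $d-M$,

$$\Phi(N^{-2})\le-2(1-\vartheta)\log N+O(1).$$

For every λ we also have

$$\Phi(\lambda)\ge\log\min\{\lambda,1\}-O(1),\qquad\Phi(\lambda)\ge-2\log N+\tfrac b2\log(1/\lambda)-O(1).$$

So minimizers exist, and all of them satisfy $N^{-4/b}\lesssim\lambda\lesssim N^{-2(1-\vartheta)}$. In particular $\lambda\to0$, and τ and σ lie in $[N^{-A},N^A]$ for a constant $A$.

### C.3 Coverage at a Maximizer

Put $w=\Psi^\top(\lambda I+W)^{-1}\mathbf 1$, so that $\mu(x)=w^\top\xi$. Put $\nu=\mathrm{Tr}[W(\lambda I+W)^{-1}]=(1-o(1))n$. Stationarity in τ reads

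$$\|w\|^2/\tau=\nu+\rho\,\mathrm{Tr}[W_2(\lambda I+W_2)^{-1}]\ge\nu. \tag{14}$$

At a new hard point, $\mu(x)$ is therefore Gaussian with variance $\|w\|^2/d\ge\tau/2$. The mean of $s^2(x)$ over hard points is only

$$\sigma^2+\tau(d-\nu)/d=\tau(\eta+o(1))\le2\eta\tau .$$

Markov's inequality and the bound on a Gaussian density show that a hard point is covered with conditional probability at most

$$\mathbb P\big(s^2(x)>\tau\eta^{2/3}\big)+\mathbb P\big(|1-\mu(x)|\le\sqrt{t\tau}\,\eta^{1/3}\big)\le4\sqrt t\,\eta^{1/3}.$$

In Case I this gives $\mathrm{Cover}(t)\le1-b+4\sqrt t\,\eta^{1/3}$, which tends to $\alpha(1-\omega)$ as $\eta\to0$.

In Case II, (14) gives $\|w\|^2=\tau\nu$. Therefore

$$N\sigma^2=Nv(\lambda)\le S+\lambda(1+\lambda/c_1)\|w\|^2\le S+(1+o(1))n\sigma^2 .$$

So $\sigma^2\le(a+o(1))N^{-2}$, and $t\sigma^2<N^{-2}$. Since $\mu(0)=0$ and $s(0)=\sigma$, easy points with nonzero response are not covered. Thus $\mathrm{Cover}(t)\le(1-b)(1-a)+4\sqrt t\,\eta^{1/3}$, which tends to $(1-\omega)(1-1/t)$ as $\eta\to0$. □

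## D Proof of Theorem 3

Put $t=1/(1-\alpha)$, so that $t-1=\alpha/(1-\alpha)$. Each eigenvalue $u$ of $K/\sigma^2$ contributes $u\psi'(u)$ to $\sigma\,\partial\mathcal L^\psi/\partial\sigma$ through the penalty.

*Sufficiency.* Under the stated condition, the σ-derivative of $\mathcal L^\psi$ is at least that of the α-ELBO with kernel $k/(1-\alpha)$ and $M=0$. The two methods have the same predictor. Every critical point of $\mathcal L^\psi$ therefore has $\Gamma\le0$. Theorem 1 applies with $H=O(\log N)$ and $\delta=1/N$.

*Necessity.* Suppose $u\psi'(u)<(t-1)u/(1+u)$ for some $u>0$. We can choose $t'>t$ such that

$$\Lambda:=1+\frac{t'-1}{1+u}+u\psi'(u)<t.$$

Then choose $b\in(1/t,1)$ and $y_0>0$ with $b\Lambda+y_0^2<1$.

With probability $b$, let $x$ be uniform on $\{1,\dots,N^3\}$ and $y=\sqrt{t'(1+u)}$. Otherwise let $x=0$ and $y=y_0$. Take $k(x,x')=u\,\mathbf 1\{x=x'\ne0\}$.

With probability tending to one, the nonzero training inputs are distinct and make up a fraction $b+o(1)$ of the sample. Then $K$ is diagonal, and

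$$\frac1N\frac{\partial\mathcal L^\psi}{\partial\sigma}\Big|_{\sigma=1}=b\Lambda-1+(1-b)y_0^2+o(1)<0 .$$

Since $\psi\ge0$,

$$\mathcal L^\psi(\sigma)/N\le-\log\sigma-(1-b-o(1))\,y_0^2/(2\sigma^2),$$

while $\mathcal L^\psi(1)/N$ is bounded. So $\mathcal L^\psi(\sigma_0)<\mathcal L^\psi(1)$ for a fixed small $\sigma_0$. The maximum over $[\sigma_0,1]$ is therefore attained at an interior critical point.

At this critical point, an unseen nonzero input has $\mu=0$ and $s^2=\sigma^2+u<1+u$, so $z^2>t$. Hence $\mathrm{Cover}(t)\le1-b+N^{-2}$. As $1-b<\alpha$, the penalty is not α-valid. □

## E The Low-Rank Predictor

The predictor of Yue and Al Kontar has mean $q(x,X)\Xi^{-1}Y$ and variance $\sigma^2+k(x,x)-q(x,X)\Xi^{-1}q(X,x)$. We show that Theorem 1 does not extend to it. Fix $\alpha<1$, $M$ and $t$.

Let $x$ be uniform on $\{1,\dots,N^3\}$. Let $y=1\pm y_0$ with an independent fair sign and a small $y_0>0$. Take $k=\tau(1+\mathbf 1\{x=x'\})$, inducing inputs $1,\dots,M$, and $\tau,\sigma\in[1/N,N]$.

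With probability tending to one, the training inputs are distinct and exceed $M$. Between such inputs $q=\tau M/(M+1)$, so

$$\Xi=vI+\tau\,\frac{M+\beta}{M+1}\mathbf 1\mathbf 1^\top,\qquad v=\sigma^2+\beta\tau .$$

Restricting the quadratic form to the complement of $\mathbf 1$ gives $-2\mathcal L_\alpha/N\ge\log(2\pi v)+(y_0^2+o(1))/v$. The choice $\sigma=y_0$, $\tau=N^{-1/2}$ attains $\log(2\pi y_0^2)+1+o(1)$. Hence every maximizer has $v\to y_0^2$.

At an unseen input exceeding $M$, the low-rank mean is at most $(1+y_0)M/(M+\beta)$. The variance is at most $\sigma^2+2\tau\le2v/\beta\le3y_0^2/\beta$. For small enough $y_0$, the band of $\sqrt t$ standard deviations lies below $1-y_0$, and its coverage tends to zero. □
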